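# THE OPTIMAL APPROXIMATE SOLUTION OF $X^TAX=B$ OVER POSITIVE SEMIDEFINITE MATRICES FOR ARBITRARY $B$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_n$ be the cone of real, possibly nonsymmetric, positive semidefinite matrices of order $n$. Two problems are considered.

**Problem I.** For $X\in R^{n\times m}$ and $B\in R^{m\times m}$, determine the set $S_E$ of minimizers of $\|X^TAX-B\|_F$ on $P_n$.

**Problem II.** For $\tilde A\in R^{n\times n}$, determine the element $\hat A$ of $S_E$ nearest to $\tilde A$ in the Frobenius norm.

Xie and Zhang solved Problem I, and expressed $\hat A$ when $B=-B^T$. We express $\hat A$ for every $B$ through the unique solution of one matrix equation, and prove that in general no finite formula in real radicals and symmetric spectral decompositions exists. We then obtain $\hat A$ as an explicit limit. In exact arithmetic, $O(\varepsilon^{-1}\log^{3/2}(2n/\varepsilon))$ spectral decompositions give $\hat A$ with error $\varepsilon\|\tilde A\|_F$, whatever $X$ and $B$ are. An element of $S_E$ with error $\varepsilon\|\hat A-\tilde A\|_F$ is found with a number of decompositions that is linear in $1/\varepsilon$, independent of the dimensions, and polylogarithmic in a condition number.

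*Key words:* positive semidefinite matrix, least-squares problem, optimal approximation, matrix geometric mean

## 1. Introduction

Dai and Lancaster [1] studied $X^TAX=B$ for symmetric $A$ in connection with vibration theory. Xie and Zhang [2] allowed nonsymmetric positive semidefinite $A$. They found the general least-squares solution and proved that Problem II is uniquely solvable, but their expression for $\hat A$ requires $B=-B^T$. In that case Problem II separates into independent blocks. For general $B$ a quadratic matrix inequality couples the blocks.

Closed forms are known for related problems with a linear structure in place of the cone [3]. Gillis and Sicilia [4] met a special case of the coupled problem ($H=0$ in Section 3), noted that no closed form was available, and used gradient descent. General semidefinite least-squares methods also apply, including dual methods [5, 6] and Newton methods with fast local convergence [7]. The global estimate for the accelerated dual method [8] involves a multiplier that can grow linearly with the condition number. The linear rate in [9] needs full rank and depends linearly on condition numbers, and the extension [10] has in general a sublinear rate. We know of no earlier dimension-free bound for Problem II with only logarithmic dependence on the conditioning.

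We write $(A,B)=\mathrm{tr}\,B^TA$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $R(A)$ for the column space. Put $\mathrm{sym}A=(A+A^T)/2$ and $\mathrm{skw}A=(A-A^T)/2$. The signs $\succeq$ and $\succ$ are used for symmetric matrices only, so $P_n=\{A:\mathrm{sym}A\succeq0\}$. For symmetric $F$, the matrix $[F]_+$ is obtained by replacing the negative eigenvalues by zero. It is the matrix $\succeq0$ nearest to $F$.

In Section 2 we split the semidefinite cone into copies on which projection is explicit. This is the main new step. Section 3 gives the expression of $\hat A$ and shows that it cannot in general be made finite. Section 4 contains the main theorem, and Section 5 the algorithm. Costs are counted in spectral decompositions of symmetric matrices of order at most $n$, after one singular value decomposition of $X$. Our rate is sublinear in the accuracy, so no advantage over Newton or interior-point methods is claimed at very high accuracy.

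## 2. A Weighted Problem on the Semidefinite Cone

**Problem MB.** Given symmetric matrices $P\succ0$, $Q\succeq0$ and $M$ of the same order, minimize over $\Lambda\succeq0$
$$f(\Lambda)=q(\Lambda)+2(M,\Lambda),\qquad q(\Lambda)=\mathrm{tr}(\Lambda P\Lambda Q)=\|P^{1/2}\Lambda Q^{1/2}\|^2 .$$

When $P=Q$, this is the symmetric case of the weighted problem solved in [2, Theorem 2.1]. We reduce the general case to several problems of that kind. Fix an integer $\ell\ge1$. For $j=1,\dots,\ell$ put
$$\rho_j=2\cdot4^{-j},\qquad R_j=\rho_jP+\rho_j^{-1}Q,\qquad \|D\|_j=\|R_j^{1/2}DR_j^{1/2}\| .$$
Congruence preserves the cone. Hence the matrix $\succeq0$ nearest to a symmetric $F$ in $\|\cdot\|_j$ is
$$\Pi_j(F)=R_j^{-1/2}[R_j^{1/2}FR_j^{1/2}]_+R_j^{-1/2}.$$

**Definition 1.** A matrix $\Lambda\succeq0$ is *admissible* if $16^{-\ell}z^TPz\le z^TQz\le z^TPz$ for all $z\in R(\Lambda)$.

**Lemma 2.1.** *(i) For all symmetric $D_1,\dots,D_\ell$,*
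$$q\Big(\sum_jD_j\Big)\le\frac\ell2\sum_j\|D_j\|_j^2 .$$
*(ii) Every admissible $\Lambda$ is a sum $\Lambda_1+\dots+\Lambda_\ell$ with $\Lambda_j\succeq0$ and*
$$\sum_j\|\Lambda_j\|_j^2\le\frac{25}4q(\Lambda).$$

*Proof.* (i) For symmetric $D$,
$$\|D\|_j^2=\rho_j^2\,\mathrm{tr}(DPDP)+2q(D)+\rho_j^{-2}\,\mathrm{tr}(DQDQ)\ge2q(D).\tag{2.1}$$
Since $q^{1/2}$ is a seminorm, $q(\sum D_j)\le\ell\sum q(D_j)$, and (i) follows.

(ii) We may assume $\Lambda\ne0$. Write $\Lambda=LL^T$ with $L$ of full column rank, and put $E=L^TPL$, $F=L^TQL$. Then $E\succ0$ and $16^{-\ell}E\preceq F\preceq E$. The matrix
$$T=E^{-1/2}(E^{1/2}FE^{1/2})^{1/2}E^{-1/2}$$
satisfies $TET=F$. We have $16^{-\ell}E^2\preceq E^{1/2}FE^{1/2}\preceq E^2$, so monotonicity of the matrix square root gives $4^{-\ell}I\preceq T\preceq I$.

After multiplying $L$ on the right by an orthogonal matrix, we may assume $T=\mathrm{diag}(t_i)$. Then $f_{ih}=t_it_he_{ih}$, and
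$$q(\Lambda)=\mathrm{tr}(EF)=\sum_{i,h}t_it_he_{ih}^2\tag{2.2}$$
is a sum of nonnegative terms.

The intervals $[\rho_j/2,2\rho_j]$ cover $[4^{-\ell},1]$. Partition the indices into sets $I_j$ with $t_i\in[\rho_j/2,2\rho_j]$ for $i\in I_j$. Let $L_j$ consist of the columns of $L$ indexed by $I_j$, and let $\Lambda_j=L_jL_j^T$. Then $\sum\Lambda_j=\Lambda$ and
$$\|\Lambda_j\|_j^2=\|L_j^TR_jL_j\|^2=\sum_{i,h\in I_j}(u_{ih}+u_{ih}^{-1})^2\,t_it_he_{ih}^2,\qquad u_{ih}=\frac{\sqrt{t_it_h}}{\rho_j}\in[\tfrac12,2].$$
As $u_{ih}+u_{ih}^{-1}\le5/2$, summing over $j$ and using (2.2) proves (ii). $\square$

The matrix $T$ is the geometric mean of $E^{-1}$ and $F$. The idea of passing to its eigenbasis comes from the optimal measurement of Fuchs and Caves [11]. Stable splittings of a constraint set are used in domain decomposition [12], and accelerated Schwarz methods are studied in [13]. We combine Lemma 2.1 with Nesterov's acceleration, in the form used by Lan [14], and include the standard argument for completeness.

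Start from $\Lambda^0=Y_1^0=\dots=Y_\ell^0=0$. For $k=0,1,\dots$ define
$$\begin{aligned}
\Gamma^k&=\frac{k\Lambda^k+2\sum_jY_j^k}{k+2},\\
Y_j^{k+1}&=\Pi_j\Big(Y_j^k-\frac{k+1}{\ell}R_j^{-1}\big(M+\mathrm{sym}(P\Gamma^kQ)\big)R_j^{-1}\Big),\quad j=1,\dots,\ell,\\
\Lambda^{k+1}&=\frac{k\Lambda^k+2\sum_jY_j^{k+1}}{k+2}.
\end{aligned}\tag{2.3}$$

**Theorem 2.1.** *For $k\ge1$ we have $\Lambda^k\succeq0$, and for every admissible $\Lambda$,*
$$f(\Lambda^k)-f(\Lambda)\le\frac{25\,\ell}{2k(k+1)}\,q(\Lambda).$$

*Proof.* Give the space of $\ell$-tuples of symmetric matrices the Euclidean norm $\|D\|_*^2=\sum\|D_j\|_j^2$. Let $\mathcal K$ be the cone of tuples whose components are all $\succeq0$, and put $\Phi(D)=f(\sum D_j)$. This function is convex. By Lemma 2.1(i), its tangent affine function $\lambda_y$ at $y$ satisfies
$$\lambda_y(v)\le\Phi(v)\le\lambda_y(v)+\tfrac\ell2\|v-y\|_*^2 .$$

At step $k$ put $\theta=2/(k+2)$ and $\eta=2\ell/(k+1)\ge\theta\ell$. Define $z_k=(Y_j^k)_j$, $v_0=0$, and
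$$y_k=(1-\theta)v_k+\theta z_k,\qquad v_{k+1}=(1-\theta)v_k+\theta z_{k+1}.$$
The components of $v_k\in\mathcal K$ sum to $\Lambda^k$, and those of $y_k$ sum to $\Gamma^k$. The gradient of $\Phi$ at $y_k$ has components $2R_j^{-1}(M+\mathrm{sym}(P\Gamma^kQ))R_j^{-1}$.

Thus $z_{k+1}$ minimizes $\lambda(z)+\frac\eta2\|z-z_k\|_*^2$ on $\mathcal K$, where $\lambda=\lambda_{y_k}$. For $u\in\mathcal K$, strong convexity gives
$$\lambda(z_{k+1})+\tfrac\eta2\|z_{k+1}-z_k\|_*^2\le\lambda(u)+\tfrac\eta2\Delta_k,\qquad \Delta_k=\|u-z_k\|_*^2-\|u-z_{k+1}\|_*^2 .$$
Since $v_{k+1}-y_k=\theta(z_{k+1}-z_k)$, we obtain
$$\begin{aligned}\Phi(v_{k+1})&\le(1-\theta)\lambda(v_k)+\theta\Big(\lambda(z_{k+1})+\tfrac{\theta\ell}2\|z_{k+1}-z_k\|_*^2\Big)\\&\le(1-\theta)\Phi(v_k)+\theta\Phi(u)+\tfrac{\theta\eta}2\Delta_k .\end{aligned}$$
With $e_k=\Phi(v_k)-\Phi(u)$, this reads
$$(k+1)(k+2)e_{k+1}\le k(k+1)e_k+2\ell\Delta_k .$$
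Summation gives $k(k+1)e_k\le2\ell\|u\|_*^2$. Take for $u$ the splitting in Lemma 2.1(ii). $\square$

## 3. The Expression of the Solution for Problem II

Let $X$ have rank $r$ and reduced singular value decomposition $X=U_1\Sigma V_1^T$. Let $(U_1,U_2)$ be orthogonal, and put $p=n-r$ and $B_{11}=V_1^TBV_1$. The following is an equivalent form of [2, Theorem 3.1].

**Lemma 3.1**$^{[2]}$**.** *We have $S_E=\{A\in P_n:U_1^TAU_1=A^0\}$, where*
$$A^0=\Sigma^{-1}\big([\mathrm{sym}B_{11}]_++\mathrm{skw}B_{11}\big)\Sigma^{-1}.$$

Indeed, $\|X^TAX-B\|^2$ differs by a constant from $\|\Sigma U_1^TAU_1\Sigma-B_{11}\|^2$, and $\Sigma U_1^TAU_1\Sigma$ ranges over $P_r$.

Let $s$ be the rank of $\mathrm{sym}A^0$. Write $\mathrm{sym}A^0=OCO^T$, where $O^TO=I_s$ and $C=\mathrm{diag}(c_1,\dots,c_s)\succ0$. Put
$$J=(U_1O,\;U_2),\qquad G=U_2^T(\mathrm{sym}\tilde A)U_1O,\qquad H=U_2^T(\mathrm{sym}\tilde A)U_2,$$
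$$A_*=\mathrm{skw}\tilde A+U_1\,\mathrm{skw}(A^0-U_1^T\tilde AU_1)\,U_1^T.$$
For pairs $x=(Z,S)$, with $Z\in R^{p\times s}$ and $S$ symmetric of order $p$, define
$$|x|^2=2\|Z\|^2+\|S\|^2,\qquad M(x)=\begin{pmatrix}C&Z^T\\Z&S\end{pmatrix},\qquad \mathcal A(x)=A_*+JM(x)J^T.$$
The set
$$\mathcal C=\{x:M(x)\succeq0\}=\{(Z,S):S\succeq ZC^{-1}Z^T\}$$
is closed and convex, and contains $0$. Let $\pi$ be the projection onto $\mathcal C$, and put
$$x_0=(G,H),\qquad \hat x=\pi(x_0),\qquad d=|\hat x-x_0|,\qquad \nu=\|\tilde A\| .$$

**Lemma 3.2.** *The map $\mathcal A$ preserves distances, and $U_1^T\mathcal A(x)U_1=A^0$. We have $\mathcal A(x)\in S_E$ exactly when $x\in\mathcal C$. Moreover,*
$$\hat A=\mathcal A(\hat x),\qquad d\le\|\hat A-\tilde A\|,\qquad d\le|x_0|\le\nu .$$

*Proof.* The first assertions follow from the definitions and Lemma 3.1. That lemma constrains the symmetric and anti-symmetric parts of $A$ separately, and these parts are orthogonal. The best anti-symmetric part is $A_*$.

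A matrix $\succeq0$ annihilates every vector on which its quadratic form vanishes. Hence the possible symmetric parts are exactly $JM(x)J^T$ with $x\in\mathcal C$. Their squared distance from $\mathrm{sym}\tilde A$ is $|x-x_0|^2$ plus a nonnegative constant. Finally, $d\le|x_0|$ because $0\in\mathcal C$, and $|x_0|\le\|J^T(\mathrm{sym}\tilde A)J\|\le\nu$. $\square$

For $W\succeq0$, let $K(W)$ be the solution of $WK+KC=G$. Its $j$th column is $(W+c_jI)^{-1}$ times the $j$th column of $G$.

**Theorem 3.1.** *For all $X$, $B$ and $\tilde A$, the equation*
$$W=\big[K(W)\,C\,K(W)^T-H\big]_+\tag{3.1}$$
*has exactly one solution $W\succeq0$. With $K=K(W)$, the solution of Problem II is*
$$\hat A=A_*+J\begin{pmatrix}C&CK^T\\KC&H+W\end{pmatrix}J^T.\tag{3.2}$$

*Proof.* For symmetric $\Lambda$ partitioned like $M(x)$, put $x(\Lambda)=(G+\Lambda_{21},H+\Lambda_{22})$. Since $C\succ0$, the constraint $M(x)\succeq0$ is strictly feasible. By the Karush–Kuhn–Tucker theorem, $x=\hat x$ if and only if some $\Lambda\succeq0$ satisfies
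$$x=x(\Lambda),\qquad M(x)\succeq0,\qquad(\Lambda,M(x))=0.\tag{3.3}$$

Suppose that (3.3) holds for $x=(Z,S)$. Put $K=ZC^{-1}$ and $W=\Lambda_{22}$. Both terms in
$$M(x)=\begin{pmatrix}I\\K\end{pmatrix}C\,(I,\;K^T)+\begin{pmatrix}0&0\\0&S-KCK^T\end{pmatrix}$$
are $\succeq0$, so $\Lambda$ annihilates each. Therefore
$$\Lambda=\begin{pmatrix}-K^T\\I\end{pmatrix}W\,(-K,\;I),\qquad W(S-KCK^T)=0.\tag{3.4}$$
Now $x=x(\Lambda)$ says that $KC=G-WK$ and $S=H+W$. Thus $K=K(W)$, and
$$KCK^T-H=W-(S-KCK^T)$$
is a difference of two matrices $\succeq0$ with zero product. This is (3.1).

Conversely, let $W$ solve (3.1). Put $x=(KC,H+W)$ and define $\Lambda$ by (3.4). Then $S-KCK^T=[H-KCK^T]_+$, and (3.3) holds. So $x=\hat x$, which proves uniqueness and (3.2). $\square$

If $p=0$, then $S_E$ is a single point. If $s=0$, then $K$ is empty and $\hat A=A_*+U_2[H]_+U_2^T$. This includes $B=-B^T$ and recovers [2, Theorem 4.1], with a factor $1/2$ in the off-diagonal blocks that is missing from the printed formula there. If $s=p=1$, a positive solution of (3.1) is a root of a cubic. We next show that for all other $s,p$ there is no finite formula of the kind used in [2].

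**Definition 2.** A real number is *finitely expressible* if it lies in a finite tower of subfields of $R$, starting from the rationals, in which each step adjoins one of the following:

- a real radical of an element of the preceding field;
- all eigenvalues of a symmetric matrix, of any order, over the preceding field.

Such towers accommodate $[\cdot]_+$, generalized inverses, and spectral and singular value decompositions, with bases obtained by elimination and orthonormalization. Galois obstructions to solution by radicals are known in semidefinite programming [15]. Here spectral decompositions must be excluded as well.

**Theorem 3.2.** *For all positive integers $s,p$ with $sp\ge2$, there are data with entries in $\mathbb Z[\sqrt2]$ for which $\mathrm{tr}\,\hat A$ is not finitely expressible.*

*Proof.* The equation $w=(w+1)^{-2}+2(w+2)^{-2}$ has exactly one real solution $\omega$, and $0<\omega<1$. Hence $\omega$ is the only real root of
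$$\varphi(w)=w^5+6w^4+13w^3+9w^2-4w-6 .$$
Take $X=(I_s,0)^T$, $B=C$ and $\tilde A=\begin{pmatrix}0&G^T\\G&H\end{pmatrix}$.

For $(s,p)=(2,1)$, choose $C=\mathrm{diag}(1,2)$, $G=(1,1)$ and $H=0$. Then $W=\omega$ solves (3.1).

For $(s,p)=(1,2)$, choose $C=1$, $G=(1,\sqrt2)^T$ and $H=\mathrm{diag}(0,-1)$. Then (3.1) is solved by $W=KK^T-H$, where $K=\big(1/(\omega+1),\sqrt2/(\omega+2)\big)^T$.

For larger sizes, border $C$ by an identity block and $G,H,K,W$ by zeros. In every case $\mathrm{tr}\,\hat A=\mathrm{tr}\,C+\omega$.

Modulo 3, $\varphi=w(w^4+w^2+2)$ with an irreducible quartic factor. Since $\varphi$ has no integer root, it is irreducible over the rationals, and its Galois group contains a 4-cycle. Modulo 2, $\varphi=w^2(w^3+w+1)$. Hensel's lemma gives an irreducible cubic factor over the 2-adic field, so the group order is divisible by 3. The order is therefore divisible by 60, and the group contains the alternating group $\mathfrak A_5$.

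This property persists along every tower in Definition 2. A radical lies in a solvable Galois extension, over which the group still contains the perfect group $\mathfrak A_5$. Adjoining all eigenvalues of a symmetric matrix is a real Galois extension. The new group is then normal in the old one and contains complex conjugation. Conjugation acts nontrivially on the roots of $\varphi$, so the new group again contains $\mathfrak A_5$.

Thus $\varphi$ stays irreducible, and $\omega$ never enters the tower. $\square$

## 4. The Solution for Problem II as a Limit

From now on let $s,p\ge1$, and put $c=\min_jc_j$ and $\gamma=\|G\|_2/c$. Apply (2.3) with
$$P=\mathrm{diag}(2I_s,I_p),\qquad Q=\mathrm{diag}(0,I_p),\qquad M=M(x_0).\tag{4.1}$$
All $R_j$ are diagonal, so a step needs $\ell$ spectral decompositions. Define
$$A_k=\mathcal A\big(x(\Lambda^k)\big).$$
Each $A_k$ satisfies $X^TA_kX=X^T\hat AX$. Membership in $P_n$ will be enforced in Section 5.

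**Theorem 4.1.** *Let $X,B,\tilde A$ be arbitrary data with $s,p\ge1$, and let $k,\ell\ge1$.*

*(a) If $16^\ell\ge1+2\gamma^2$, then*
$$\|A_k-\hat A\|\le\frac{5\sqrt{\ell/2}}{k}\,d\le\frac{5\sqrt{\ell/2}}{k}\,\|\hat A-\tilde A\|.\tag{4.2}$$

*(b) For every $\ell$,*
$$\|A_k-\hat A\|^2\le\frac{25\,\ell}{2k^2}\,d^2+3n^{1/4}2^{-\ell}\,\nu d.\tag{4.3}$$
*In particular, for $0<\varepsilon\le1$, the choices $\ell=\lceil\log_2(6n^{1/4}\varepsilon^{-2})\rceil$ and $k=\lceil5\sqrt\ell/\varepsilon\rceil$ give*
$$\|A_k-\hat A\|\le\varepsilon\sqrt{\nu d}\le\varepsilon\|\tilde A\| .$$

*Proof.* Under (4.1), $q(\Lambda)=2\|\Lambda_{21}\|^2+\|\Lambda_{22}\|^2$, and the Frobenius gradient of $f$ is $2M(x(\Lambda))$. Let $\hat\Lambda$ be the multiplier (3.4). By (3.3), $q(\hat\Lambda)=d^2$ and $f(\hat\Lambda)=-d^2$. For $\Lambda\succeq0$,
$$f(\Lambda)+d^2=q(\Lambda-\hat\Lambda)+2(M(\hat x),\Lambda)\ge|x(\Lambda)-\hat x|^2.\tag{4.4}$$

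(a) From $K=\int_0^\infty e^{-tW}Ge^{-tC}\,dt$ we get $\|K\|_2\le\gamma$. By (3.4), every $z\in R(\hat\Lambda)$ has the form $z=\binom{-K^Tu}{u}$. Hence
$$z^TQz=u^Tu\le z^TPz=u^Tu+2u^TKK^Tu\le(1+2\gamma^2)\,u^Tu .$$
So $\hat\Lambda$ is admissible. Theorem 2.1, (4.4) and Lemma 3.2 give (4.2).

(b) If $\nu=0$, then $\gamma=d=0$ and (a) applies. Otherwise put $\delta=\nu/\sqrt{16^\ell-1}$. Replace $C$ by $C+\delta I$, keeping $G$ and $H$. Denote the resulting projection, distance and multiplier by $x_\delta=(Z,S)$, $d_\delta$ and $\Lambda_\delta$. The feasible set grows, so $d_\delta\le d$.

Since $2\|G\|_2^2\le\nu^2$, the argument in (a) shows that $\Lambda_\delta$ is admissible. Passing from $C$ to $C+\delta I$ increases $f$ on the cone. Therefore, for the original $f$,
$$f(\Lambda_\delta)\le-d_\delta^2,\qquad q(\Lambda_\delta)=d_\delta^2 .$$
Theorem 2.1 and (4.4) now give
$$\|A_k-\hat A\|^2\le\frac{25\,\ell}{2k^2}\,d^2+d^2-d_\delta^2.\tag{4.5}$$

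To bound $d-d_\delta$, put $Z'=ZC(C+\delta I)^{-1}$. Then
$$Z'C^{-1}Z'^T\preceq Z(C+\delta I)^{-1}Z^T\preceq S,$$
so $(Z',S)\in\mathcal C$. Projection onto a closed convex set containing $0$ does not increase the norm, so $\|S\|\le\nu$. Thus
$$\|Z-Z'\|^2=\delta^2\,\mathrm{tr}\big(Z(C+\delta I)^{-2}Z^T\big)\le\delta\,\mathrm{tr}\,S\le\delta\sqrt n\,\nu .$$
It follows that
$$d-d_\delta\le(2\delta\sqrt n\,\nu)^{1/2}\le\tfrac32n^{1/4}2^{-\ell}\nu .$$
Insert $d^2-d_\delta^2\le2d(d-d_\delta)$ in (4.5) to obtain (4.3). With the stated $\ell$ and $k$, each term of (4.3) is at most $\varepsilon^2\nu d/2$. $\square$

**Remark 1.** The estimate for the accelerated dual method [8], started at $M(x_0)$, is of order $\|\hat\Lambda_{11}\|/k$. Already for $s=p=1$ and $W>0$,
$$\|\hat\Lambda_{11}\|/d=K^2/\sqrt{1+2K^2},$$
and $|K|\to\gamma$ as $H$ increases to $G^2/C$. Thus that estimate can need order $\gamma/\varepsilon$ decompositions to guarantee error $\varepsilon d$. Estimate (4.2) needs $O(\varepsilon^{-1}\log^{3/2}(2+\gamma))$.

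**Remark 2.** Randomization removes the factor $\sqrt\ell$ in (a). By (2.1), $\Phi$ has block Lipschitz constants at most 1. For $N$ steps of the accelerated coordinate method, with one uniformly chosen block per step, [16, Theorem 3] bounds the expected objective gap by
$$\frac{4\ell^2}{(N-1+2\ell)^2}\Big((1-\ell^{-1})\big(\Phi(0)-\Phi(u)\big)+\tfrac12\|u\|_*^2\Big)$$
for any minimizer $u$. Here $\Phi(0)-\Phi(u)=d^2$, and we may take $\|u\|_*^2\le25d^2/4$. By (4.4), the root mean square error after $N$ decompositions is at most $4.1\,\ell d/N$.

## 5. The Algorithm Analysis for Arbitrary $B$

Let $\Psi_k(x)$ be the pair $x(\Lambda^k)$ computed with an arbitrary pair $x$ in place of $x_0$. The proof of (4.2) uses only $C$ and this pair. So, whenever its condition on $\ell$ holds,
$$|\Psi_k(x)-\pi(x)|\le\frac{5\sqrt{\ell/2}}k\,\mathrm{dist}(x,\mathcal C).\tag{5.1}$$
Because this estimate is relative, restarting reduces the infeasibility geometrically. Put $\kappa=\|\tilde A\|/c$, and let $0<\varepsilon\le1$. The algorithm is as follows.

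1. Compute $A^0,C,J,G,H,A_*$. If $sp=0$, use the explicit solution after Theorem 3.1 and stop.
2. Take the least $\ell\ge1$ with $16^\ell\ge1+4\kappa^2$. Put $k_0=\lceil15\sqrt\ell/\varepsilon\rceil$ and $k_1=\lceil15\sqrt\ell\rceil$.
3. Compute $x_1=\Psi_{k_0}(x_0)$.
4. Compute $x_{i+1}=\Psi_{k_1}(x_i)$ for $i=1,\dots,\ell+1$.
5. With $(Z,S)=x_{\ell+2}$, output $A=\mathcal A\big(Z,\;S+[ZC^{-1}Z^T-S]_+\big)$.

**Theorem 5.1.** *For $s,p\ge1$, the output satisfies*
$$A\in S_E,\qquad\|A-\hat A\|\le\varepsilon\|\hat A-\tilde A\| .$$
*The algorithm uses $O(\ell^{3/2}\varepsilon^{-1}+\ell^{5/2})$ spectral decompositions, where $\ell=O(\log(2+\kappa))$ and the constants are absolute.*

*Proof.* If $|x-\hat x|\le d$, then $|\pi(x)|\le|x|\le2\nu$. The first components of $x$ and $\pi(x)$ therefore have spectral norm at most $\sqrt2\,\nu$. In particular, (5.1) applies to $x$. Its factor is at most $\varepsilon/4$ for $k_0$ and at most $1/4$ for $k_1$.

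Put $\delta_i=\mathrm{dist}(x_i,\mathcal C)$. We have $\delta_1\le|x_1-\hat x|\le\varepsilon d/4$. As long as $|x_i-\hat x|\le d$, (5.1) gives $\delta_{i+1}\le\delta_i/4$ and $|x_{i+1}-x_i|\le5\delta_i/4$. Induction yields, for every $i\ge1$,
$$\delta_i\le4^{-i}\varepsilon d,\qquad|x_i-\hat x|\le\Big(\frac14+\frac54\cdot\frac13\Big)\varepsilon d=\frac23\varepsilon d .$$

The pair in step 5 belongs to $\mathcal C$, so $A\in S_E$. Let $(Z',S')=\pi(x_{\ell+2})$. The norm of the last correction is the distance of $S-ZC^{-1}Z^T$ from the semidefinite cone. That cone contains $S'-Z'C^{-1}Z'^T$, so the correction is at most
$$\|S-S'\|+\frac{\|Z\|_2+\|Z'\|_2}{c}\,\|Z-Z'\|\le(1+2\kappa)\,\delta_{\ell+2}\le\frac{\varepsilon d}3 .$$
The last inequality uses $4^\ell\ge(1+2\kappa)/\sqrt2$. Hence $\|A-\hat A\|\le\varepsilon d\le\varepsilon\|\hat A-\tilde A\|$. Steps 3–5 use $\ell(k_0+(\ell+1)k_1)+1$ decompositions. $\square$

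**Example.** Let
$$X=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1&3\\-3&2\end{pmatrix},\qquad\tilde A=\begin{pmatrix}0&0&2\\0&0&-1\\0&3&0\end{pmatrix}.$$
Here $B\ne-B^T$, $C=\mathrm{diag}(1,2)$, $G=(1,1)$ and $H=0$. Equation (3.1) gives $W=\omega\approx0.6513$, and (3.2) gives
$$\hat A\approx\begin{pmatrix}1&3&1.6056\\-3&2&-1.2456\\-0.3944&2.7544&0.6513\end{pmatrix}.$$
By the proof of Theorem 3.2, the last diagonal entry is not finitely expressible.
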